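# Stability and Fairness in Federated Unlearning: Counterexamples and a Short Proof of the Sharp Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

The main results of Shao, Lin, Cao and Luo (arXiv:2402.01276) are two lower bounds for federated unlearning (FU). One sets verification against global stability, and the other sets it against local fairness. **Both are false as stated, so neither has a proof at its stated strength.** We give one-dimensional quadratic counterexamples that meet all the hypotheses, and then prove corrected statements. The corrected stability bound holds for every unlearning mechanism and is sharp when the original model is trained exactly. Its proof uses one classical gradient inequality and the triangle inequality, with no analysis of iterates. The same tools give a corrected fairness bound.

## 1 Introduction

Privacy law allows users to withdraw their data after a model has been trained. In federated learning (FL), an entire client may withdraw. Retraining is expensive, so an FU mechanism instead modifies the trained model until it approximately fits the clients who stay.

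**On the Cost of Forgetting.** Shao et al. [1] score such a mechanism by three quantities: the excess loss $V$ on the remaining clients, the excess loss $S$ on the original population, and the unevenness $Q$ of the changes in individual losses. They identify the trade-offs among these quantities as their key contribution. Their Theorem 5.10, which we regard as the main theorem, bounds $V+S$ from below. Their Theorem 5.11 bounds $2V+Q$ from below.

**The conflict lies in the objectives.** The argument for Theorem 5.10 tracks stochastic gradient descent through $T$ rounds at a prescribed learning rate. Yet $V$ and $S$ are optimality gaps of two fixed functions, and a model cannot minimize both unless their minimizers agree. This suggests a question:

***Q:*** *Which trade-offs follow directly from the objectives, and do they include the bounds of [1]?*

**Contributions.**

1. **Counterexamples.** Theorems 5.10 and 5.11 of [1] fail with two and three clients, respectively (Propositions 1 and 6). Multiplying either bound by a smaller positive universal constant does not repair it.
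2. **A Short Proof of the Correct Stability Trade-off.** Theorem 4 bounds $V$ and $S$ using the heterogeneity measure of [1]. It needs no condition on the learning rate, the noise, the number of rounds or the mechanism. Proposition 5 shows that its constants are optimal in the senses stated there. The entire proof is in Appendix A.
3. **A Correct Fairness Trade-off.** Theorem 7 shows that the obstruction to fair unlearning is the unfairness of exact retraining.

## 2 Related Work

**Trade-offs in Unlearning.** The setting, the metrics and the idea of bounding their sums are due to [1]. We know of no earlier correction or alternative proof of those bounds. Regehr, Kamath and Lowy [2] bound the excess risk of $(\varepsilon,\delta)$-unlearning for smooth strongly convex losses, and [3] studies Pareto frontiers between retain and forget objectives. We work only with the metrics of [1].

**Heterogeneity in FL.** Our one tool, Lemma 2, is classical [4, Theorem 2.1.5], and we include its standard proof. The device of averaging it at a global minimizer, where the linear terms cancel, is used by Johnson and Zhang [5]. It is now routine in the analysis of local methods [6, 7], and we borrow it here. The constant $C_q$ below is the heterogeneity measure of Li et al. [8].

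**Sums of Convex Functions.** Kuwaranancharoen and Sundaram [9] and Zamani, Glineur and Hendrickx [10] study where the minimizer of a sum can lie. The closest method to ours is that of [10], which combines two-point inequalities with the cancellation of gradients at the minimizer. We bound optimality gaps rather than locations.

## 3 Preliminaries

**Federated Learning.** Client $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$ with minimizer $w_i^*$, and a weight $p_i>0$. The weights sum to one. The objective $F=\sum_i p_if_i$ has minimizer $w^*$. Training returns a fixed model $w^o$, whose gap is $\delta=F(w^o)-F(w^*)$.

**Federated Unlearning.** A set $\mathcal J$ of clients, of total weight $P\in(0,1)$, withdraws. Put $p_i'=p_i/(1-P)$ and
$$
R=\sum_{i\notin\mathcal J}p_i'f_i,\qquad U=\sum_{j\in\mathcal J}\frac{p_j}{P}f_j,\qquad h=\nabla R-\nabla U .
$$
Then $F=(1-P)R+PU$. In [1], $R$, $U$ and $P$ are written $F_{-\mathcal J}$, $F_{\mathcal J}$ and $P_{\mathcal J}$. Let $w^{r*}$ minimize $R$, and set $D=R(w^o)-R(w^{r*})$.

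**Setting.** An unlearned model is any random vector $w^u$ with finite second moment. The mechanism analyzed in [1, Section 5] starts at $w_0=w^o$, iterates $w_{t+1}=w_t-\eta g_t$ with an aggregated stochastic gradient $g_t$ of the remaining clients, and returns $w^u=w_T$. We call a run *exact* if all remaining clients participate and there is no noise, so that $g_t=\nabla R(w_t)$.

## 4 FU Metrics

Following [1], the **verification** and **global stability** metrics are
$$
V=\mathbb E R(w^u)-R(w^{r*}),\qquad S=\mathbb E F(w^u)-F(w^*).
$$
With $\Delta f_i(w^u)=\mathbb E f_i(w^u)-f_i(w^*)$, the **local fairness** metric is
$$
Q=Q(w^u)=\sum_{i\notin\mathcal J}p_i'\,\Big|\Delta f_i(w^u)-\sum_{k\notin\mathcal J}p_k'\Delta f_k(w^u)\Big| .
$$

## 5 Theoretical Analysis of the Trade-offs

Each subsection recalls a claim of [1], refutes it, and states its replacement. Proofs are in the appendices. Write
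$$
B_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle .
$$

**Standing Assumption (Strong Convexity and Smoothness).** There are $0<\mu\le L$ such that, for all $i,u,v$,
$$
\tfrac\mu2\|u-v\|^2\le B_{f_i}(u,v)\le\tfrac L2\|u-v\|^2 . \tag{1}
$$
The averages $R$, $U$ and $F$ inherit (1). We write $\kappa=L/\mu$.

Theorem 5.10 of [1] makes three further assumptions: bounded gradient variance, $P\le\frac12$, and
$$
\mathbb E_i\|\nabla f_i(w)-\nabla R(w)\|^2\le\zeta^2+\beta^2\|\nabla R(w)\|^2
$$
over the participating clients. Our counterexamples satisfy all three. Our theorems need none of them.

### 5.1 Verification versus Stability

**Claim A ([1, Theorem 5.10]).** Let $\eta=1/(T\sqrt{\mu L})$ if $\beta<1$, and $\eta=1/(T\mu)$ if $\beta>1$. Then
$$
V+S\ge C_s:=\frac{P}{\sqrt2\,\mu}\|h(w^o)\|^2+\delta+C_1,\qquad
C_1=\Big(1+\frac{\beta^2-1}{T}\Big)D+\frac{\overline{\sigma^2}+\overline{\zeta^2}}{2LT}.
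$$
Here $\overline{\sigma^2},\overline{\zeta^2}\ge0$ are averages over rounds of noise and heterogeneity terms. In particular, $C_1\ge0$.

**Proposition 1 (Claim A Is False).**

(a) *For every $\mu\le L$, $P\le\frac12$ and $T\ge\sqrt\kappa$, some two-client instance satisfies the hypotheses of Claim A and has*
$$
V+S\le\frac{P}{\sqrt2\,\kappa}\,C_s<C_s .
$$

(b) *Neither $\delta$ nor $C_1$ is by itself a lower bound for $V+S$.*

(c) *Claim A fails on every exact run with $w^o=w^*$, $h(w^*)\ne0$, $P\le\frac12$, $\beta<1$ and $T\ge\sqrt\kappa$.*

For a numerical case, give equal weights to $R(w)=w^2/2$ and $U(w)=(w-2)^2/2$. Start at $w^o=w^*=1$ and take $T=2$. Then $\eta=1/2$ and $w^u=1/4$. So $V+S=5/16$, whereas $C_s\ge\sqrt2$.

The corrected bounds rest on the following fact.

**Lemma 2 (Classical [4]).** *If $f$ satisfies (1), then*
$$
\|\nabla f(u)-\nabla f(v)\|^2\le2L\,B_f(u,v).
$$

The next lemma replaces $C_1$ as a description of the effect of noise and of finitely many rounds. The main theorem does not use it.

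**Lemma 3 (Finitely Many Rounds).** *Suppose that $0<\eta\le1/L$ and that $g_t$ has conditional mean $\nabla R(w_t)$ given the past. Let $s_t^2=\mathbb E\|g_t-\nabla R(w_t)\|^2<\infty$. Then*
$$
V\ge(1-\eta L)^{2T}D+\frac{\mu\eta^2}{2}\sum_{t=0}^{T-1}(1-\eta L)^{2(T-1-t)}s_t^2 .
$$

**Theorem 4 (Verification–Stability Trade-off).** *Let $\theta=1-P+P/\kappa$. For every $w^o$ and every unlearned model,*
$$
\sqrt V+\sqrt{S/\theta}\ \ge\ K:=\frac{P\,\|h(w^o)\|}{\sqrt{2L}}-\sqrt{\frac{P\delta}{1-P}} . \tag{2}
$$
*Consequently, for every $\lambda>0$,*
$$
V+\lambda S\ge\frac{\lambda\theta}{1+\lambda\theta}\max\{K,0\}^2, \tag{3}
$$
*and, in the format of Claim A,*
$$
V+S\ge\frac{(1-P)P^2}{4L}\,\|h(w^o)\|^2-\delta . \tag{4}
$$

**Proposition 5 (Sharpness).**

(a) *For every $\mu\le L$ and $P\in(0,1)$, there is an instance with $\delta=0$ and $K>0$ on which every pair $(V,S)$ giving equality in (2) is attained. On this instance, (3) is attained for every $\lambda>0$.*

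(b) *For each $P$, the coefficient $\sqrt{P/(1-P)}$ of $\sqrt\delta$ in (2) cannot be replaced by a smaller number independent of $\kappa$.*

**Remark.** The qualitative message of [1] survives: heterogeneity between departing and remaining clients prevents $V$ and $S$ from both being small. Three quantitative changes are forced.

- *Weight of the Departing Clients.* The unavoidable loss scales as $P^2$, rather than $P$.
- *Curvature.* It scales as $1/L$, rather than $1/\mu$.
- *Training Error.* The gap $\delta$ weakens the bound, because gradients may disagree at $w^o$ and still agree at $w^*$.

### 5.2 Verification versus Fairness

**Claim B ([1, Theorem 5.11]).**
$$
2V+Q\ge C_q:=R(w^{r*})-\sum_{i\notin\mathcal J}p_i'f_i(w_i^*).
$$

**Proposition 6 (Claim B Is False).** *Some three-client instance satisfies all the assumptions above and has an exact run with $V=Q=0<C_q$. The reverse inequality $2V+Q\le C_q$, displayed at the end of [1, Appendix D], is also false.*

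**Theorem 7 (Verification–Fairness Trade-off).** *Let $Q^r=Q(w^{r*})$ be the unfairness of the optimal retrained model. Every unlearned model satisfies*
$$
Q+2\Big(1-\frac1\kappa\Big)V+2\sqrt{\kappa C_qV}\ \ge\ Q^r . \tag{5}
$$
*Consequently,*
$$
2V+Q\ \ge\ \Big(\sqrt{Q^r+\kappa C_q/2}-\sqrt{\kappa C_q/2}\Big)^2 . \tag{6}
$$
*For $\kappa=1$, equality in (5) can hold along the whole segment from $w^{r*}$ to $w^*$, with $Q^r>0$.*

**Remark.** The choice $w^u=w^{r*}$ gives $2V+Q=Q^r$. Together with (6), this shows that $2V+Q$ is bounded away from zero if and only if $Q^r>0$. Disagreement among the remaining clients does not suffice, since $Q$ measures only changes in their losses.

## 6 Conclusion

The two trade-off theorems of [1] cannot be proved as stated. Both trade-offs do exist in corrected form, and both follow from comparing gradients at the optima, without examining any mechanism. For an exactly trained model, the stability bound is the best possible in terms of $\mu$, $L$, $P$ and $\|h(w^o)\|$.

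## References

[1] J. Shao, T. Lin, X. Cao, B. Luo. Federated Unlearning: a Perspective of Stability and Fairness. arXiv:2402.01276, 2024.

[2] M. Regehr, G. Kamath, A. Lowy. Near-Optimal Machine Unlearning Utility for Smooth Strongly Convex Losses. arXiv:2606.01527, 2026.

[3] Retain-Forget Limits and Tradeoffs in Machine Unlearning with Partial Information. arXiv:2612.40003.

[4] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[5] R. Johnson, T. Zhang. Accelerating Stochastic Gradient Descent using Predictive Variance Reduction. NeurIPS, 2013.

[6] A. Khaled, K. Mishchenko, P. Richtárik. First Analysis of Local GD on Heterogeneous Data. arXiv:1909.04715, 2019.

[7] T. Dahan, K. Y. Levy. SLowcal-SGD: Slow Query Points Improve Local-SGD for Stochastic Convex Optimization. arXiv:2304.04169, 2023.

[8] X. Li, K. Huang, W. Yang, S. Wang, Z. Zhang. On the Convergence of FedAvg on Non-IID Data. ICLR, 2020.

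[9] K. Kuwaranancharoen, S. Sundaram. The Minimizer of the Sum of Two Strongly Convex Functions. arXiv:2305.13134, 2023.

[10] M. Zamani, F. Glineur, J. M. Hendrickx. On the Set of Possible Minimizers of a Sum of Convex Functions. arXiv:2403.05467, 2024.

## A Proof of Lemma 2 and Theorem 4

**Lemma 2.** The function $\varphi=B_f(\cdot,v)$ is nonnegative. It differs from $f$ by an affine function, so it satisfies (1). With $y=\nabla\varphi(u)=\nabla f(u)-\nabla f(v)$,
$$
0\le\varphi(u-y/L)\le\varphi(u)-\frac{\|y\|^2}{2L}.\qquad\square
$$

**Theorem 4.** Since $\nabla F(w^*)=0$, we have $\nabla R(w^*)=P\,h(w^*)$ and
$$
F(w)-F(w^*)=(1-P)B_R(w,w^*)+P\,B_U(w,w^*). \tag{7}
$$

*The bound at $w^*$.* By (1), $B_U\ge B_R/\kappa$. So (7) gives $S\ge\theta\,\mathbb E B_R(w^u,w^*)$. Also $V=\mathbb E B_R(w^u,w^{r*})$, because $\nabla R(w^{r*})=0$. The triangle inequality, Lemma 2 and Jensen's inequality now give
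$$
P\|h(w^*)\|\le\mathbb E\|\nabla R(w^u)\|+\mathbb E\|\nabla R(w^u)-\nabla R(w^*)\|\le\sqrt{2L}\,\big(\sqrt V+\sqrt{S/\theta}\big). \tag{8}
$$
This is (2) when $w^o=w^*$.

*Moving to $w^o$.* Put $a=\nabla R(w^o)-\nabla R(w^*)$ and $b=\nabla U(w^o)-\nabla U(w^*)$. Then
$$
P(1-P)\|a-b\|^2\le(1-P)\|a\|^2+P\|b\|^2\le2L\delta .
$$
The two sides of the first inequality differ by $\|(1-P)a+Pb\|^2$. The second inequality is Lemma 2 together with (7). Since $a-b=h(w^o)-h(w^*)$, the triangle inequality gives $P\|h(w^*)\|\ge\sqrt{2L}\,K$. With (8), this proves (2).

*Consequences.* Apply Cauchy–Schwarz to (2). This gives
$$
\max\{K,0\}^2\le\Big(1+\frac1{\lambda\theta}\Big)(V+\lambda S),
$$
which is (3). If we first move the $\delta$ term to the left, and use $\theta\ge1-P$, it gives
$$
\frac{P^2\|h(w^o)\|^2}{2L}\le\Big(1+\frac1\theta+\frac P{1-P}\Big)(V+S+\delta)\le\frac{2}{1-P}(V+S+\delta),
$$
which is (4). $\square$

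## B Proof of Propositions 1 and 5

**A two-client instance.** Let the remaining and departing clients have weights $1-P$ and $P$, and losses
$$
R(w)=\frac L2w^2,\qquad U(w)=\frac\mu2\Big(w-\frac{\theta L}{P\mu}\Big)^2 .
$$
Then $F'(w)=\theta L(w-1)$, so $w^*=1$ and $w^{r*}=0$. Take $w^o=1$. Then $\delta=0$, $h(w^o)=L/P$ and $K=\sqrt{L/2}$. A deterministic output $w^u=q$ has
$$
V=\frac L2q^2,\qquad S=\frac{\theta L}2(1-q)^2 . \tag{9}
$$
We use exact gradients, so the variance is zero. Only one client remains, so the heterogeneity assumption holds with $\zeta=\beta=0$.

**Proposition 1(a).** The prescribed learning rate gives $q=(1-\sqrt\kappa/T)^T\in[0,1]$. Since $\theta\le1$, (9) gives $V+S\le L/2$. On the other hand,
$$
C_s\ge\frac{P}{\sqrt2\,\mu}\cdot\frac{L^2}{P^2}=\frac{\sqrt2\,\kappa}{P}\cdot\frac L2 .
$$

**Proposition 1(b).** Take $R=U=w^2/2$, $\mu=L=1$, $P=1/2$, $w^o=1$, $\zeta=\beta=0$ and $T=2$. The exact run returns $1/4$, so $V+S=1/16$. But $\delta=1/2$ and $C_1=1/4$.

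**Proposition 1(c).** Here $\eta L\le1$, so (1) shows that $R(w_t)$ does not increase. By strong convexity, $V\le D\le\|g_0\|^2/(2\mu)$.

Let $y=g_{t+1}-g_t$. Adding Lemma 2 for the two orderings of $w_t,w_{t+1}$ gives $-\eta\langle y,g_t\rangle\ge\|y\|^2/L$. Hence
$$
\|g_{t+1}\|^2\le\|g_t\|^2+\Big(1-\frac2{\eta L}\Big)\|y\|^2\le\|g_t\|^2 .
$$
It follows that $\|w_T-w^*\|\le\eta T\|g_0\|=\|g_0\|/\sqrt{\mu L}$. Smoothness then gives $S\le\|g_0\|^2/(2\mu)$. Since $g_0=P\,h(w^*)\neq0$ and $P\le\frac12$,
$$
V+S\le\frac{P^2}{\mu}\|h(w^*)\|^2<\frac{P}{\sqrt2\,\mu}\|h(w^*)\|^2\le C_s .\qquad\square
$$

**Proposition 5(a).** As $q$ ranges over $[0,1]$, the pair (9) traces the whole curve $\sqrt V+\sqrt{S/\theta}=K$. The choice $q=\lambda\theta/(1+\lambda\theta)$ gives equality in (3). Replacing each loss $f$ by $c^2f(\cdot/c)$ and $w^o$ by $cw^o$ preserves $\mu$ and $L$, and produces any positive value of $\|h(w^o)\|$.

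**Proposition 5(b).** Fix $L$ and take linearly independent unit vectors $u,v\in\mathbb R^2$. Set
$$
R(w)=\tfrac\mu2\|w\|^2+\tfrac{L-\mu}2\langle u,w\rangle^2,\qquad U(w)=\tfrac\mu2\|w\|^2+\tfrac{L-\mu}2\langle v,w\rangle^2 .
$$
The output $w^u=0$ has $V=S=0$. So any valid coefficient of $\sqrt\delta$ is at least $P\|h(w^o)\|/\sqrt{2L\delta}$.

Choose $w^o$ with $\langle u,w^o\rangle=P$ and $\langle v,w^o\rangle=P-1$. As $\mu\to0$,
$$
\delta\to\tfrac L2P(1-P),\qquad h(w^o)\to L\big(Pu+(1-P)v\big).
$$
The ratio therefore tends to $\sqrt{P/(1-P)}\,\|Pu+(1-P)v\|$. Now let $v\to u$. $\square$

**Where the argument of [1] fails.** Its Appendix A substitutes a lower bound for a squared gradient norm whose coefficient, $\eta(\eta\mu-1)/2$, is negative for $T>1$. Its Appendix B replaces negative squared-gradient terms by the positive term $\eta TG^2/2$. Neither step preserves a lower bound.

## C Proof of Lemma 3

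Let $r=R-R(w^{r*})$. Lemma 2 gives $\|\nabla R\|\le\sqrt{2Lr}$ at every point. Put $z=w_t-\eta\nabla R(w_t)$ and $\ell=\|w_t-z\|$, so that $\ell\le\eta\sqrt{2L\,r(w_t)}$. By smoothness at $z$,
$$
r(w_t)\le r(z)+\sqrt{2L\,r(z)}\,\ell+\tfrac L2\ell^2=\Big(\sqrt{r(z)}+\sqrt{L/2}\,\ell\Big)^2 .
$$
Taking square roots gives $\sqrt{r(z)}\ge(1-\eta L)\sqrt{r(w_t)}\ge0$.

Given the past, $w_{t+1}-z$ has mean zero. Strong convexity at $z$ therefore yields
$$
\mathbb E\,r(w_{t+1})\ge\mathbb E\,r(z)+\tfrac{\mu\eta^2}2s_t^2\ge(1-\eta L)^2\,\mathbb E\,r(w_t)+\tfrac{\mu\eta^2}2s_t^2 .
$$
Iterate from $r(w_0)=D$. $\square$

## D Proof of Proposition 6 and Theorem 7

**Proposition 6.** For $s,c\ge0$, take three clients of equal weight with
$$
f_1=\tfrac12(w-s)^2,\qquad f_2=\tfrac12(w+s)^2,\qquad f_3=\tfrac12(w-3c)^2,\qquad\mathcal J=\{3\}.
$$
The assumptions hold with $\mu=L=1$, $P=1/3$, $\zeta=s$, $\beta=0$ and no noise. We have $w^*=c$, $w^{r*}=0$ and $C_q=s^2/2$. A deterministic output $w$ has
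$$
V=w^2/2,\qquad Q=s\,|w-c| . \tag{10}
$$
Start at $w^o=w^*$. If $c=0$ and $s=1$, every exact run stays at $0$, so $V=Q=0<C_q$. If $c=1$ and $s=0$, any exact run with $0<\eta<1$ has $2V+Q>0=C_q$. $\square$

The step marked (1) in [1, Appendix D] requires $C_q\le0$, whereas $C_q\ge0$ always holds.

**Theorem 7.** All sums run over $i\notin\mathcal J$. Put
$$
m=\mathbb E\|w^u-w^{r*}\|^2,\qquad a_i=\langle\nabla f_i(w^{r*}),\,\mathbb Ew^u-w^{r*}\rangle,\qquad b_i=\mathbb EB_{f_i}(w^u,w^{r*}).
$$
Then $\Delta f_i(w^u)=\Delta f_i(w^{r*})+a_i+b_i$, with $\sum p_i'a_i=0$ and $\sum p_i'b_i=V$. By the triangle inequality,
$$
Q^r\le Q+\sum p_i'|b_i-V|+\sum p_i'|a_i| .
$$

By (1), both $b_i$ and $V$ lie in $[\mu m/2,\,Lm/2]$, so $b_i\ge V/\kappa$. The numbers $b_i-V$ have weighted mean zero. Hence
$$
\sum p_i'|b_i-V|=2\sum p_i'\max\{V-b_i,0\}\le2(1-1/\kappa)V .
$$
Lemma 2, applied to $f_i$ at $(w^{r*},w_i^*)$, gives $\sum p_i'\|\nabla f_i(w^{r*})\|^2\le2LC_q$. By Cauchy–Schwarz and $m\le2V/\mu$,
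$$
\sum p_i'|a_i|\le\sqrt{2LC_q\,m}\le2\sqrt{\kappa C_qV}.
$$
This proves (5).

With $Z=2V+Q$, inequality (5) implies
$$
Q^r\le Z+\sqrt{2\kappa C_qZ}=\Big(\sqrt Z+\sqrt{\kappa C_q/2}\Big)^2-\kappa C_q/2,
$$
which gives (6).

Finally, take $s,c>0$ and $0\le w\le c$ in (10). The left side of (5) equals $s(c-w)+sw=sc=Q^r$. $\square$

## E The Convergence Theorems of [1]

Theorems 6.4 and 6.7 of [1] analyze its Algorithm 2, and could also be regarded as main results. Both assume $\|\nabla f_i\|\le G$. On all of $\mathbb R^d$, this contradicts strong convexity, so the theorems are vacuous. If the bound is required only on a region containing the iterates and minimizers, both are false.

To see this, take two clients with $R=U=Lw^2/2$ and $\mu=L$. Start at $w^o=1$ and use one exact local step per round. The correction step of Algorithm 2 is orthogonal to the current gradient, so it vanishes in dimension one. The iterates below lie in $(0,1]$, where $G=L$ suffices. All noise and heterogeneity parameters are zero, and Assumption 6.5 of [1] holds with $\epsilon=1$.

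- **Theorem 6.4** bounds the optimality gap of a penalized objective $H$. Here that gap is $(1+\lambda)Lw_{t+1}^2/2$, where $w_{t+1}\ne0$ does not depend on $\lambda$ or $P$. The claimed bound depends on these two parameters only through $\lambda P$. Fix $t$ and the step sizes, set $P=1/\lambda$, and let $\lambda\to\infty$. The gap diverges while the bound stays fixed.
- **Theorem 6.7** asserts $V\le\chi_1+\chi_2$ at step size $2/(LT)$, for all large $T$. Here $V=(1-2/T)^{2T}D\to e^{-4}D$. The stated $\chi_1+\chi_2$ tends to $\frac12\big(e^{-1/(2L)}+e^{-1/L}\big)D$, which is smaller when $L=1/10$.

## F Limitations

Theorems 4 and 7 replace the claims of [1] and do not imply them. For $\delta>0$, we do not determine the exact frontier at each fixed $\kappa$. We do not claim that (4) or (6) is optimal, or that (5) is optimal for $\kappa>1$. We offer no replacements for the theorems in Appendix E, and we do not assess the fairness algorithm or the experiments of [1].
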